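# The Slow Collapse of Semi-Implicit Functional Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-implicit functional gradient flow (SIFG) is a sampler that perturbs its $n$ particles with Gaussian noise and refits a score network to them at every iteration. The particles keep moving after convergence, which is meant to let a single run keep supplying new samples. Existing guarantees assume an accurate score or independent particles, so they do not say how long a run can safely continue. In this paper, we answer this question for score models of fixed size that contain the true score. With all hyperparameters fixed, we prove that over order $n$ iterations the particles follow an explicit nonlinear Fokker–Planck equation. For linear models and small steps, its drift comes from the statistical leverage of a particle on its own fitted score. For radial basis networks, this drift causes a long-run error that no initialization and no number of particles can remove. We also show that a run started at the target can reach total variation distance arbitrarily close to one. This happens for every smooth target with localized features, and for the uniform target with a ReLU network, whose particles gather at its kinks.

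## 1 Introduction

Sampling from an unnormalized density is a basic task in Bayesian computation. Particle-based variational inference does so by moving a set of particles along an estimated descent direction of the Kullback–Leibler (KL) divergence. The direction can be represented by a kernel (Liu and Wang, 2016) or learned by a network (di Langosco et al., 2021; Cheng et al., 2023). These schemes are deterministic, so a converged run yields one set of samples.

Zhang, Cheng and Zhang (2024) proposed SIFG in part to lift this restriction. It adds fresh noise to the particles at each iteration, fits their score by denoising score matching (Vincent, 2011), and uses the same noise to move them. In their experiments the particles continue to move after the distribution has converged. Their stationarity bound depends on the score error along the run, as does the recent bound of Wang et al. (2026) for a related method. Their bound on that error concerns independent particles and a loss averaged over the noise. The analyses of Huix et al. (2024) and Lim and Johansen (2024) use the exact mixture score. None of these results follows the feedback between the fitting error and the particles.

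In this work, we ask: *if SIFG starts at the exact solution, with a network that represents the true score, how long does it stay there?* With infinitely many particles it stays forever. With $n$ particles, one might expect small fluctuations that the method keeps correcting. We show that the fluctuations also produce a systematic displacement of order $1/n$ per iteration, in directions that the network cannot detect.

Our main theorem identifies the resulting motion on the scale of $n$ iterations. It applies to the discrete algorithm, including its warm start and finite inner loop. It implies that a stable exact solution survives for $o(n)$ iterations. We then prove that this horizon is sharp, that the error persists in time average, and that the particle cloud can collapse almost completely.

Section 2 recalls the algorithm and related work on noise-induced drift. Section 3 constructs the limiting equation. Section 4 states the limit theorem and its consequences, and Section 5 discusses their scope. All proofs are in the appendices.

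## 2 Background

**Notations.** The state space is $\mathbb R^d$ or a flat torus, and $\pi$ is a smooth positive target density. We write $\mu(g)=\int g\,d\mu$. The operator $\mathcal K$ is convolution with $\mathcal N(0,\sigma^2I)$, and $\hat\mu=\mathcal K\mu$. The class $C_b^\infty$ consists of smooth functions that are bounded together with each derivative. We write $\mathrm{TV}\in[0,1]$ for total variation distance. The norm $\|\mu-\nu\|_{BL}$ is the supremum of $|\mu(g)-\nu(g)|$ over $\|g\|_\infty+\mathrm{Lip}(g)\le1$. A prime on an iterate denotes its next value.

### 2.1 Semi-Implicit Functional Gradient Flow

SIFG minimizes $\mathrm{KL}(\hat\mu\|\pi)$ over $\mu$. Its state consists of particles $z_k^1,\dots,z_k^n$ and the parameter $\gamma_k\in\mathbb R^p$ of a score network $f_\gamma$. One iteration has three steps.

1. Draw independent $\epsilon_k^i\sim\mathcal N(0,\sigma^2I)$ and set $x_k^i=z_k^i+\epsilon_k^i$.
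2. Starting from $\gamma_k$, obtain $\gamma_{k+1}$ by $N'$ gradient steps of size $\eta$ on
$$\widehat{\mathcal L}(\gamma)=\frac1{2n}\sum_{i=1}^n\big\|f_\gamma(x_k^i)+\epsilon_k^i/\sigma^2\big\|^2 .$$
3. Set $z_{k+1}^i=z_k^i+h\big(\nabla\log\pi(x_k^i)-f_{\gamma_{k+1}}(x_k^i)\big)$.

This is Algorithm 1 of Zhang et al. (2024), with the sign of the regression target as in their Section 3.2 and a factor $2$ absorbed into $\eta$. Let $\mu_k^n$ be the empirical measure of the particles. The approximation to the target is $\hat\mu_k^n$.

### 2.2 Noise-Induced Drift

Small noise can move a system along a manifold of equilibria. Katzenberger (1991) gave a general theory of this effect. Blanc et al. (2020) and Li et al. (2022) studied it for stochastic gradient descent in fixed dimension with vanishing step size. Corrections to mean-field limits on the time scale $n$ are familiar from Lenard–Balescu theory (Duerinckx and Saint-Raymond, 2021). We borrow this picture, together with the perturbed test function method (Kushner, 1984). In our setting the step size is fixed, the dimension of the system grows, and the limiting equilibria form an infinite-dimensional set.

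Maoutsa et al. (2020) noted that particles driven by a fixed finite score model need not reproduce the intended Fokker–Planck dynamics. That is an approximation error. The effect studied here arises when the initial approximation error is zero.

## 3 The Slow Flow of SIFG

We first describe the fast variables that the algorithm controls. We then write down the motion that remains when they are averaged out, and simplify it for small noise.

### 3.1 The Fast Variables

**Assumption 3.1.** We have $f_\gamma=\nabla\log\pi-u_\gamma$ with $u_0=0$. The function $u_\gamma(x)$ is measurable in $x$ and $C^3$ in $\gamma$. For $j=1,2,3$, the quantity $(1+\|\nabla\log\pi(x)\|)\|\partial_\gamma^ju_\gamma(x)\|$ is bounded over all $x$ and all $\gamma$ near $0$.

Thus the network contains the true score, at a parameter that we call $0$. On a torus, the bounds hold for networks with smooth activations and for ReLU networks with frozen hidden layers.

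Let $\psi=\partial_\gamma u_\gamma|_{\gamma=0}\in\mathbb R^{d\times p}$ have columns $\psi_a$, and let $\psi_{ab}=\partial_{\gamma_a}\partial_{\gamma_b}u_\gamma|_{\gamma=0}$. A bar denotes smoothing, as in $\bar\psi=\mathcal K\psi$. Put
$$x=z+\epsilon,\qquad y=\nabla\log\pi(x)+\epsilon/\sigma^2 .$$
We write $\mathbb E_z$ and $\mathrm{Cov}_z$ for moments over $\epsilon$, with features evaluated at $x$. Step 2 regresses $y$ on $u_\gamma(x)$, and step 3 reads $z'=z+hu_{\gamma'}(x)$. For a measure $\mu$, define
$$
\begin{gathered}
s(z)=\mathbb E_z[\psi^\top y],\qquad S=\mu(s),\qquad \Sigma=\mu\big(\mathrm{Cov}_z(\psi^\top y)\big),\\
M_{ab}=\mu\big(\mathbb E_z[\psi_a\cdot\psi_b-\psi_{ab}\cdot y]\big),\qquad A_{ab}=-\mu(\nabla s_a\cdot\bar\psi_b).
\end{gathered}\tag{3.1}
$$
The population loss has gradient $-S$ and Hessian $M$ at $\gamma=0$. The inner loop enters through
$$Q=\eta\sum_{j<N'}(I-\eta M)^j,\qquad R=QM=I-(I-\eta M)^{N'} .$$

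With infinitely many particles, every state $(\mu,0)$ with $S(\mu)=0$ is a fixed point. Since $S=\hat\mu\big(\psi^\top\nabla\log(\pi/\hat\mu)\big)$, this includes the exact solution $\hat\mu=\pi$ when it exists. However, $S=0$ imposes only $p$ constraints on $\mu$.

Set $\alpha=-A^{-1}S$. Near a fixed point, $w=(\alpha,\gamma)$ follows the linear recursion
$$\gamma'=(I-R)\gamma-QA\alpha+Q\zeta,\qquad \alpha'=\alpha+h\gamma'\tag{3.2}$$
to first order, where $\zeta$ is the sampling noise in the gradient. We abbreviate (3.2) as $w'=Bw+J\zeta$.

**Definition 3.2.** A measure is *stable* if $0\prec\eta M\prec I$, $\Sigma\succ0$, and $B$ has spectral radius less than one.

Stability forces $A$ to be invertible. For a stable measure, let
$$\Xi=\sum_{j\ge0}B^jJ\Sigma J^\top(B^\top)^j=\begin{pmatrix}X&Y^\top\\Y&\Gamma\end{pmatrix}$$
be the stationary covariance of (3.2) when $\mathrm{Cov}(\zeta)=\Sigma$. Taking covariances in $\alpha=\alpha'-h\gamma'$ gives
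$$Y+Y^\top=h\Gamma .\tag{3.3}$$

### 3.2 The Averaged Equation

For stable $\mu$, define $\mathcal G_\mu g=v_\mu\cdot\nabla g+D_\mu:\nabla^2g$ by
$$
\begin{aligned}
v_\mu&=\sum_{a,b}\Big[Q_{ab}\,\mathrm{Cov}_z(\psi_a,\psi_b\cdot y)-Y_{ab}(\bar\psi_a\cdot\nabla)\bar\psi_b+\tfrac12\Gamma_{ab}\bar\psi_{ab}\Big],\\
D_\mu&=\frac h2\sum_{a,b}\Gamma_{ab}\,\mathrm{Cov}_z(\psi_a,\psi_b).
\end{aligned}\tag{3.4}
$$
The *slow flow* is the equation
$$\frac{d}{d\tau}\nu_\tau(g)=\nu_\tau\big(\mathcal G_{\nu_\tau}g+\nabla g^\top\bar\psi\,\theta_{\nu_\tau}\big)\quad(g\in C_b^\infty),\qquad \theta_\mu=A^{-1}\mu(\mathcal G_\mu s).\tag{3.5}$$

The first term of $v_\mu$ appears because a particle is moved with the noise on which the network was trained. It is analogous to the covariance penalty in regression (Efron, 2004). The second term is the net displacement left by oscillating along the feature fields. The third comes from curvature of the parametrization. The multiplier $\theta$ is the algorithm's response: it cancels exactly enough of the drift to conserve $S$.

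**Proposition 3.3.** Under Assumption 3.1, every stable $\nu_0$ starts a unique weakly continuous solution of (3.5) among stable measures, on a maximal interval $[0,\tau_*)$ with $\tau_*>0$. If $\tau_*<\infty$, then $(M,A,\Sigma)$ leaves every compact set of stable triples.

The proof is in Appendix A.1.

### 3.3 Small Noise and Leverage

We call the model *smooth linear* if $u_\gamma=\psi\gamma$ and both $\psi$ and $\psi^\top\nabla\log\pi$ lie in $C_b^\infty$. From now on, $\sigma\to0$ refers to the limit
$$\sigma\to0,\qquad h/(2\sigma^2)\to T\in[0,\infty),$$
with the model, $\eta$ and $N'$ fixed. For reference, this ratio is about $0.35$ in the two-dimensional mixture experiment of Zhang et al. (2024). Define
$$s^0_a=\nabla\cdot\psi_a+\psi_a\cdot\nabla\log\pi,\qquad M^0=\mu(\psi^\top\psi),\qquad A^0_{ab}=-\mu(\nabla s_a^0\cdot\psi_b),$$
and consider the condition
$$0\prec\eta M^0\prec I,\qquad A^0+A^{0\top}\succ0 .\tag{3.6}$$
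At $\mu=\pi$, integration by parts gives $A^0=\pi(s^0s^{0\top})$, which is symmetric.

**Proposition 3.4.** Take a smooth linear model and a compact set of pairs $(M^0,A^0)$ satisfying (3.6). As $\sigma\to0$, all measures whose pair lies in this set become stable. Uniformly over these measures and over $z$,
$$D_\mu=O(\sigma^2),\qquad v_\mu\to v^0_\mu=\sum_{a,b}W_{ab}(\psi_a\cdot\nabla)\psi_b,$$
where $W$ is a smooth function of $(M^0,A^0)$. If $A^0$ is symmetric, then
$$W=Q\big(I-T(2I-R)^{-1}\big),\tag{3.7}$$
with $Q$ and $R$ evaluated at $M^0$.

The proof is in Appendix B.1. We call (3.5) with these limiting coefficients the *zero-noise flow*.

The matrix (3.7) is positive definite for $T\le1$ and negative definite for $T\ge2$. If the features are gradients, the corresponding drift is
$$v^0_\mu=\tfrac12\nabla\,\mathrm{tr}(\psi W\psi^\top).$$
As $N'\to\infty$, (3.7) tends to $(1-T)(M^0)^{-1}$. The function $\mathrm{tr}(\psi(M^0)^{-1}\psi^\top)$ is the normalized leverage of the regression. It is also the first variation of $\log\det M^0(\mu)$, the criterion of D-optimal design (Kiefer and Wolfowitz, 1960). For $T<1$, the drift therefore pushes particles toward the places where they influence the fit most.

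## 4 Theoretical Analysis

### 4.1 The Long-Run Limit

Our main result shows that the algorithm follows the slow flow.

**Theorem 4.1.** Suppose Assumption 3.1 holds, and fix $\sigma,h,\eta,N'$. Let $\nu_0$ be stable with $S(\nu_0)=0$. Suppose that $\|\mu_0^n-\nu_0\|_{BL}+\|\gamma_0^n\|\to0$ in probability. Then for every $\tau_1<\tau_*$,
$$\sup_{\tau\le\tau_1}\big\|\mu^n_{\lfloor n\tau/h\rfloor}-\nu_\tau\big\|_{BL}\longrightarrow0\quad\text{in probability as }n\to\infty .$$
The smoothed measures converge in total variation, uniformly on the same interval.

The proof is in Appendix A.2. No bound on the score error along the run is assumed, and the particles need not be independent. If $\hat\nu_0=\pi$, the theorem shows that the output is consistent for any $o(n)$ iterations.

**Corollary 4.2.** Take a smooth linear model. Let $\pi_\tau$ be the zero-noise flow started at $\pi$, and suppose it satisfies (3.6) on $[0,\tau_1]$. Start SIFG with $\gamma_0=0$ and independent particles from a law $\nu^\sigma$, where $\nu^\sigma\to\pi$ weakly. Then for $\tau\le\tau_1$,
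$$\lim_{\sigma\to0}\limsup_{n\to\infty}\mathbb E\big\|\hat\mu^n_{\lfloor n\tau/h\rfloor}-\pi_\tau\big\|_{BL}=0 .$$

One may take $\nu^\sigma=\pi$, or the exact solution of $\mathcal K\nu^\sigma=\pi$ when there is one. The proof is in Appendix B.2.

### 4.2 A Permanent Error Floor

We next show that the drift is nonzero for a standard class of models, and that its effect is not transient.

**Theorem 4.3.** Let $\pi$ be a target on $\mathbb R^d$ such that all derivatives of $\log\pi$ have polynomial growth. Take the linear model
$$\psi_a=\nabla\varphi_a,\qquad \varphi_a(x)=e^{-\beta\|x-c_a\|^2/2},$$
with any $\beta>0$ and any distinct centres $c_1,\dots,c_p$. Suppose $\eta\sup_x\|\psi(x)\|^2<1$ and $T\notin(1,2)$. There is $c>0$ such that, for all deterministic initial states, possibly depending on $n$ and $\sigma$,
$$\liminf_{\sigma\to0}\ \liminf_{n\to\infty}\ \liminf_{K\to\infty}\ \frac1K\sum_{k<K}\mathbb E\,\mathrm{TV}(\hat\mu_k^n,\pi)\ \ge\ c .$$

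The proof is in Appendix C. The theorem covers Gaussian targets, for which both the variational family and the network are exactly specified. The floor survives as $h,\sigma\to0$, so it is not an ordinary discretization bias. In particular, the infinite-particle dynamics do not approximate SIFG uniformly in time.

### 4.3 Collapse of the Particle Cloud

The constant in Theorem 4.3 is not explicit. We now give two settings in which the error becomes almost maximal.

#### 4.3.1 The Case of Localized Features

Let $I_j=\Delta(j+[-\frac12,\frac12]^d)$, $j\in\mathbb Z^d$, be a grid of mesh $\Delta$. Let $\varphi$ be the smooth bump on the unit cube constructed in Appendix D.1, which depends only on $d$.

**Theorem 4.4.** Let $\pi$ be any smooth positive density on $\mathbb R^d$, and let $T<1$, $\eta<1$ and $\varepsilon\in(0,1)$. Fix a ball of $\pi$-mass at least $1-\varepsilon$. Take the linear model with features
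$$\pi(I_j)^{-1/2}\varphi(x/\Delta-j)\,e_l,\qquad l=1,\dots,d,$$
for the cubes $I_j$ that meet the ball. Start SIFG as in Corollary 4.2. There is $t_0$ such that, for each $t\ge t_0$ and all sufficiently small $\Delta$,
$$\liminf_{\sigma\to0}\liminf_{n\to\infty}\mathbb E\,\mathrm{TV}\big(\hat\mu^n_{\lfloor t\Delta^{d+2}n/h\rfloor},\pi\big)\ge1-5\varepsilon .$$

The proof, in Appendix D.1, shows that the particles gather at the centres of the cubes.

#### 4.3.2 The ReLU Case

Disjoint supports are not needed for collapse. On the circle $\mathbb R/L\mathbb Z$, $L\ge3$, let $u_\gamma$ be the piecewise linear interpolant of the values $\sqrt L\,\gamma_a$ at the integers $a$, where $\sum_a\gamma_a=0$. This is a mean-zero ReLU network with $L$ fixed kinks. After rescaling the circle, these models approximate every smooth score as $L$ grows.

**Theorem 4.5.** Let $\pi$ be uniform, $T<1$ and $\eta<1$. Start SIFG at the exact solution, with independent uniform particles and $\gamma_0=0$. For every $\tau>0$,
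$$\liminf_{\sigma\to0}\lim_{n\to\infty}\mathbb E\,\mathrm{TV}\big(\hat\mu^n_{\lfloor n\tau/h\rfloor},\pi\big)\ge1-e^{-\kappa_0\tau},\qquad \kappa_0=2L(1-T)\big(1-(1-\eta)^{N'}\big).$$

The proof is in Appendix D.2. On a circle of unit length the rate becomes $L^2\kappa_0$. The bound therefore gives earlier collapse for finer networks, provided the noise is much smaller than the spacing of the kinks.

These results are consistent with Theorem 4.7 and Corollary 4.14 of Zhang et al. (2024). The former assumes an accurate score throughout the run, and the latter lets the network grow like $\sigma^{-d}$. Our results show that the ability to represent the target's score is not enough to maintain that accuracy.

## 5 Conclusion

We determined what SIFG does when it is left running at a stable solution. It stays there for $o(n)$ iterations and then follows an explicit flow generated by its own fitting noise. This flow can create a permanent error and can concentrate nearly all particles on a set of small target mass.

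The analysis is limited to identifiable models of fixed size, plain gradient steps in the inner loop, and a noise level held fixed during the run. The lower bounds use models that are linear in their parameters and take $n\to\infty$ before $\sigma\to0$. We have run no experiments. It remains open whether collapse occurs for overparametrized networks or with the adaptive noise rule.

## Appendix A. The Long-Run Limit

### A.1 Proof of Proposition 3.3

The functions of $z$ in (3.1) and (3.4) are built from Gaussian averages of bounded functions times polynomials in $\epsilon$. They therefore lie in $C_b^\infty$. Call a $C_b^\infty$ function of finitely many integrals $\mu(g)$, $g\in C_b^\infty$, a *statistic*.

The stable triples $(M,A,\Sigma)$ form an open set on which $A^{-1}$ and $\Xi\succeq0$ are smooth. Multiply the coefficients of (3.5) by a nonnegative smooth cutoff supported in this set. They become finite sums of statistics times $C_b^\infty$ functions of $z$.

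A positive semidefinite matrix function with bounded second derivatives has a Lipschitz square root (Stroock and Varadhan, 1979, Theorem 5.2.3). Hence
$$dz_\tau=(v_{\nu_\tau}+\bar\psi\theta_{\nu_\tau})(z_\tau)\,d\tau+\sqrt{2D_{\nu_\tau}(z_\tau)}\,d\mathcal W_\tau,\qquad\nu_\tau=\mathrm{Law}(z_\tau),\tag{A.1}$$
has bounded coefficients that are Lipschitz in $z$ and in the measure. It has a unique solution by the usual contraction argument (Sznitman, 1991).

Conversely, a weakly continuous probability solution of a Fokker–Planck equation with bounded coefficients is the marginal law of a weak solution of the associated SDE (Figalli, 2008, Theorem 2.6). So (3.5) has no other solution. Enlarging the region on which the cutoff equals one proves the claim. ∎

### A.2 Proof of Theorem 4.1

Let $\mathcal U$ be a compact set of stable triples whose interior contains those of $\nu_\tau$, $\tau\le\tau_1$. Extend all smooth functions of the triple from a neighbourhood of $\mathcal U$ to statistics. Multiply $u_\gamma$ by a cutoff in $\gamma$, so that the bounds in Assumption 3.1 hold globally. Step 2 shows that this cutoff is inactive with probability tending to one. We may also assume $\|w_0\|\le\varepsilon_n$ for a deterministic sequence $\varepsilon_n\to0$.

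Stop the chain at the first time $k_*$ at which the triple leaves $\mathcal U$, or $\|w_k\|>\delta$, or $k=\lfloor n\tau_1/h\rfloor$. The constant $\delta\le1$ is chosen below. All one-step statements refer to times $k<k_*$.

Set $\rho=\|w\|+n^{-1/2}$. We write $O(\rho^j)$ for a variable whose $L^q$ norm, conditional on the past, is at most $C_q\rho^j$ for every finite $q$. We denote this conditional expectation by $\mathbb E_k$.

**Step 1: one iteration.** Write
$$\hat S=\frac1n\sum_i\psi(x^i)^\top y^i=S+\zeta .$$
The noises are independent, so $\mathbb E_k\zeta=0$, $\mathbb E_k\zeta\zeta^\top=\Sigma/n$ and $\zeta=O(n^{-1/2})$. Likewise, the empirical Hessian at $0$ is $\hat M=M+O(n^{-1/2})$. For every $\xi\in\mathbb R^p$,
$$\|\nabla\widehat{\mathcal L}(\xi)+\hat S-\hat M\xi\|\le C\|\xi\|^2\,\frac1n\sum_i(1+\|\epsilon^i\|).$$
Induction over the inner loop shows that all inner iterates are $O(\rho)$ and that
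$$\gamma'=(I-R)\gamma+QS+Q\zeta+O(\rho^2).$$

For $g\in C_b^\infty$, let
$$\chi_g=\frac1n\sum_i\nabla g(z^i)^\top\big(\psi(x^i)-\bar\psi(z^i)\big).$$
This row vector is conditionally centred and $O(n^{-1/2})$. Taylor expansion of $g(z+hu_{\gamma'}(x))$ gives
$$
\begin{aligned}
\mu'(g)-\mu(g)={}&h\big(\mu(\nabla g^\top\bar\psi)+\chi_g\big)\gamma'\\
&+\frac h2\sum_{a,b}\gamma_a'\gamma_b'\,\mu\big(\nabla g\cdot\bar\psi_{ab}+h\nabla^2g:\mathbb E_z[\psi_a\psi_b^\top]\big)+O(\rho^3).
\end{aligned}\tag{A.2}
$$
The constants depend on $g$ only through its $C^3$ norm. In particular, every statistic changes by $O(\rho)$, and $S'=S-hA\gamma'+O(\rho^2)$. Therefore
$$w'=Bw+J\zeta+O(\rho^2).\tag{A.3}$$

**Step 2: the fast variables stay small.** Let $P=\sum_j(B^\top)^jB^j$, extended to a uniformly positive definite statistic, and put $U=(w^\top Pw)^{1/2}$. Since $B^\top PB=P-I$, (A.3) gives
$$U'\le(1-c)U+O(n^{-1/2})+O(\rho^{3/2}).$$
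For small $\delta$ and large $n$, it follows that $\mathbb E_kU'^q\le(1-c')U^q+Cn^{-q/2}$ for $q=3,4$. Iterating and summing over $O(n)$ steps yields
$$\mathbb E\sum_{k<k_*}(\rho_k^3+\rho_k^4)\le C(\varepsilon_n^3+n^{-1/2})\longrightarrow0 .\tag{A.4}$$
Hence the maximum over $k<k_*$ of any $O(\rho)$ sequence tends to zero in probability. This applies to $w'$, $S'$ and the inner iterates.

Call a sequence *negligible* if its partial sums up to $k_*$ tend to zero uniformly, in probability. By (A.4), every $O(\rho^3)$ sequence is negligible. By Doob's inequality, so is every $O(\rho^2)$ sequence of martingale differences.

**Step 3: averaging.** Let $H$ be a symmetric matrix of statistics, and put $\tilde H=\sum_j(B^\top)^jHB^j$. Then $\tilde H-B^\top\tilde HB=H$ and $\tilde H:J\Sigma J^\top=H:\Xi$. By (A.3),
$$\mathbb E_k\big[w'^\top\tilde H'w'\big]-w^\top\tilde Hw=-H:(ww^\top-\Xi/n)+O(\rho^3).$$
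The left side telescopes up to $O(\rho^2)$ martingale differences, and the boundary terms vanish. Thus $H:(ww^\top-\Xi/n)$ is negligible. Moreover,
$$\mathbb E_k[w'w'^\top]-\Xi/n=B(ww^\top-\Xi/n)B^\top+O(\rho^3),$$
so $H:(w'w'^\top-\Xi/n)$ is negligible as well.

**Step 4: a corrected observable.** Fix $g\in C_b^\infty$ and define
$$\lambda=\mu(\nabla g^\top\bar\psi)A^{-1},\qquad\Phi=\mu(g)+\lambda S,\qquad\tilde g=g+\lambda s .$$
The definition of $A$ gives $\mu(\nabla\tilde g^\top\bar\psi)=0$. With $\tilde g$ frozen at the current step,
$$\Phi'-\Phi=\mu'(\tilde g)-\mu(\tilde g)+(\lambda'-\lambda)S' .$$
Differentiating the definition of $\lambda$ gives
$$\lambda'-\lambda=(\mu'-\mu)(\nabla\tilde g^\top\bar\psi)A^{-1}+O(\rho^2).$$
Also $A^{-1}S'=-\alpha'+O(\rho^2)$. Applying (A.2) to $\tilde g$ and to $\nabla\tilde g^\top\bar\psi$, we obtain
$$
\begin{aligned}
\frac{\Phi'-\Phi}h={}&\chi_{\tilde g}\gamma'+\frac12\sum_{a,b}\gamma'_a\gamma'_b\,\mu\big(\nabla\tilde g\cdot\bar\psi_{ab}+h\nabla^2\tilde g:\mathbb E_z[\psi_a\psi_b^\top]\big)\\
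&-\sum_{a,b}\gamma'_a\alpha'_b\,\mu\big(\bar\psi_a\cdot\nabla(\bar\psi_b\cdot\nabla\tilde g)\big)+O(\rho^3).
\end{aligned}
$$
By independence across particles,
$$\mathbb E_k[\chi_{\tilde g}\gamma']=\frac1n\sum_{a,b}Q_{ab}\,\mu\big(\nabla\tilde g\cdot\mathrm{Cov}_z(\psi_a,\psi_b\cdot y)\big)+O(\rho^3).$$
By Step 3 we may replace $\gamma_a'\gamma_b'$ by $\Gamma_{ab}/n$ and $\gamma_a'\alpha_b'$ by $Y_{ab}/n$. By (3.3), the terms containing $\nabla^2\tilde g$ then combine into $D_\mu:\nabla^2\tilde g$.

It follows that $\Phi'-\Phi-\frac hn\mu(\mathcal G_\mu\tilde g)$ is negligible. Since $\lambda S\to0$ uniformly,
$$\max_{k\le k_*}\Big|\mu_k(g)-\mu_0(g)-\frac hn\sum_{j<k}\mu_j\big(\mathcal G_{\mu_j}g+\nabla g^\top\bar\psi\theta_{\mu_j}\big)\Big|\longrightarrow0\tag{A.5}$$
in probability.

**Step 5: passage to the limit.** The summands in (A.5) are bounded by $C(\|\nabla g\|_\infty+\|\nabla^2g\|_\infty)$. Use a countable family of smooth test functions that is dense in $C_c^2$, together with smooth cutoffs of balls of increasing radius.

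Every subsequence has a further subsequence along which the initial convergence, the bounds of Step 2 and (A.5) hold almost surely for this family. The cutoffs give tightness. The Arzelà–Ascoli theorem then gives uniform subsequential limits of the stopped paths in the time $\tau=hk/n$.

Each limit solves (3.5) up to the limiting stopping time, so it equals $\nu_\tau$ there. Its triple lies in the interior of $\mathcal U$, and $\max_k\|w_k\|\to0$. Hence early stopping has probability tending to zero. Finally, $\mathrm{TV}(\hat\mu,\hat\nu)\le C_\sigma\|\mu-\nu\|_{BL}$ gives the last assertion. ∎

## Appendix B. The Small-Noise Limit

### B.1 Proof of Proposition 3.4

Gaussian integration by parts gives $s=\mathcal Ks^0$ and
$$\mathrm{Cov}_z(\psi_a,\psi_b\cdot y)=\mathcal K[(\psi_b\cdot\nabla)\psi_a]+\mathrm{Cov}_z(\psi_a,s_b^0).$$
Covariances of Lipschitz functions of $x$ are $O(\sigma^2)$. Also $(M,A,\sigma^2\Sigma)\to(M^0,A^0,M^0)$ uniformly in $\mu$.

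We first check stability. Since $A$ is invertible, each eigenvalue $\lambda$ of $B$ satisfies
$$\det\big[(\lambda-1)(\lambda I-I+R)+h\lambda QA\big]=0 .$$
Suppose $|\lambda|\ge1$ along a sequence with $h\to0$. Then $\lambda(\lambda I-I+R)^{-1}$ is bounded, so $(\lambda-1)/h$ is bounded. Its limit points are eigenvalues of $-(M^0)^{-1}A^0$ for a pair in the compact set. These have negative real part by (3.6), which contradicts $|\lambda|\ge1$.

Next put $G=h\Gamma$. Taking stationary covariances in (3.2) gives
$$
\begin{gathered}
G-(I-R)G(I-R)=hQ\Sigma Q+h\big[QAXA^\top Q-(I-R)YA^\top Q-QAY^\top(I-R)\big],\\
RY=G-QAX,\qquad Y+Y^\top=G .
\end{gathered}
$$
This is a linear system for $(X,Y,G)$, and $h\Sigma\to2TM^0$. Dropping the superscript $0$, its limit is
$$
\begin{gathered}
G=2TQ(2I-R)^{-1},\qquad M^{-1}AX+XA^\top M^{-1}=2TM^{-1},\\
Y=\tfrac12G+M^{-1}(TI-AX).
\end{gathered}\tag{B.1}
$$
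The limiting system is nonsingular, because $I-R$ is a strict contraction and the spectrum of $M^{-1}A$ lies in the open right half-plane. The solutions therefore converge uniformly, and the claim holds with $W=Q-Y$. If $A$ is symmetric, then $X=TA^{-1}$, which gives (3.7). ∎

### B.2 Relaxation and Proof of Corollary 4.2

For a linear model, the law of large numbers shows that any fixed number of iterations converges, as $n\to\infty$, to the population recursion
$$\gamma'=(I-R)\gamma+QS,\qquad\mu'=\mathrm{Law}\big(z+h\psi(x)\gamma'\big).\tag{B.2}$$

**Lemma B.1.** Take a smooth linear model for which $\pi$ satisfies (3.6). There are $r_0,C>0$ such that the following holds for all small $\sigma$. If $r=\|\mu_0-\pi\|_{BL}+\|\gamma_0\|\le r_0$, then (B.2) converges to a state $(\nu,0)$ with $S(\nu)=0$ and $\|\nu-\pi\|_{BL}\le C(r+\sigma)$.

*Proof.* Let $e=\gamma-M^{-1}S$, so that $\gamma'=M^{-1}S+(I-R)e$. Near $\pi$, with constants independent of $\sigma$ and $h$,
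$$S'=(I-hAM^{-1})S+O(h\|e\|+h^2\|\gamma'\|^2),\qquad e'=(I-R)e+O(h\|\gamma'\|).$$
In the norm $\|S\|_*=\|M^0(\pi)^{-1/2}S\|$, the matrix $I-hAM^{-1}$ contracts by a factor $1-ch$. Also $\|I-R\|\le1-c$. Hence $V=\|S\|_*+\sqrt h\|e\|$ satisfies
$$V-V'\ge\tfrac c2\big(h\|S\|_*+\sqrt h\|e\|\big)\ge c'h\|\gamma'\|$$
for small $h$ and $V\le1$.

Since $\pi(s^0)=0$, we have $V_0\le C(r+\sigma)$. Each particle thus travels a total distance of at most $C(r+\sigma)$. The measures remain in the neighbourhood where these estimates hold and converge, while $V\to0$. ∎

*Proof of Corollary 4.2.* By Lemma B.1 and a diagonal argument, there are times $j_n=o(n)$ at which the state converges in probability to $(\nu,0)$. Here $S(\nu)=0$, and $\nu\to\pi$ as $\sigma\to0$. Apply Theorem 4.1 from time $j_n$.

The coefficients of (A.1) converge uniformly near the path $\pi_\tau$, by Proposition 3.4. Their limits are Lipschitz in $z$ and in the measure. Coupling the initial points and applying Gronwall's inequality shows that the slow flow from $\nu$ exists up to $\tau_1$ and converges to $\pi_\tau$. Finally, $\|\hat\mu-\mu\|_{BL}\le\sigma\sqrt d$. ∎

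## Appendix C. Proof of Theorem 4.3

**Step 1: the target is not stationary.** The features are linearly independent, so $M^0(\pi)\succ0$. If a combination $\varphi$ of the $\varphi_a$ satisfies $\nabla\cdot(\pi\nabla\varphi)=0$, then $\pi(\|\nabla\varphi\|^2)=0$ and $\varphi=0$. Hence $A^0(\pi)\succ0$, and (3.6) holds at $\pi$.

The zero-noise velocity at $\pi$ is $\nabla g$, where
$$g=\tfrac12\mathrm{tr}(\psi W\psi^\top)+\sum_a\theta_a\varphi_a .$$
The first term is not identically zero because $W$ is definite, and it is $O(e^{-3\beta\|x\|^2/4})$. If $\theta\ne0$, choose a ray on which the centres have distinct projections. Far along this ray the second term has size at least $e^{-\beta\|x\|^2/2-C\|x\|}$, so it dominates.

In either case $g\not\equiv0$. Since $g$ vanishes at infinity, the initial derivative of $\pi_\tau(g)$ is $\pi(\|\nabla g\|^2)>0$.

By Proposition 3.4, there is a fixed $BL$-ball about $\pi$ on which, for all small $\sigma$, measures are stable, the coefficients are uniformly bounded, and $\frac d{d\tau}\nu_\tau(g)\ge c_0>0$. Choose $\tau_0$ so that flows from the ball of half the radius stay inside beyond time $\tau_0$. For a sufficiently small $r>0$, independent of $\sigma$,
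$$\|\nu_0-\pi\|_{BL}\le r\quad\Longrightarrow\quad\|\nu_{\tau_0}-\pi\|_{BL}\ge2r .\tag{C.1}$$

**Step 2: accurate states lead to inaccurate ones.** Choose $\delta\le r$ so that, for small $\sigma$, Lemma B.1 sends every state in
$$\mathcal B=\{\|\mu-\pi\|_{BL}\le\delta,\ \|\gamma\|\le\delta\}$$
to within $r$ of $\pi$. Fix such a $\sigma$ and let $k_n=\lfloor n\tau_0/h\rfloor$. We claim that
$$\sup_{\text{initial states in }\mathcal B}\ \mathbb P\big(\|\mu^n_{k_n}-\pi\|_{BL}\le\delta\big)\longrightarrow0 .\tag{C.2}$$

Any sequence of states in $\mathcal B$ has a subsequence along which $\gamma$ converges and $\mu$ converges vaguely. All functions of $z$ in (3.1) and (3.4) vanish at infinity for this model, so escaping mass affects no coefficient. The preceding proofs therefore apply to the subprobability limit, using test functions that vanish at infinity and omitting the tightness argument.

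As in Appendix B.2, after $o(n)$ steps the state converges to some $(\nu,0)$ with $S(\nu)=0$ and $\|\nu-\pi\|_{BL}\le r$. Theorem 4.1 and (C.1) now give (C.2).

**Step 3: time averages.** Write $\langle\cdot\rangle$ for the limit of $\frac1K\sum_{k<K}\mathbb E[\cdot]$ along a subsequence that realizes the lower limit in the theorem and on which the averages below converge. Let $E=\langle\|\mu_k-\pi\|_{BL}\rangle$. Shifting by $k_n$ does not change an average. Markov's inequality and (C.2) therefore give
$$\langle\mathbf 1\{\|\mu_k-\pi\|_{BL}>\delta\}\rangle\le E/\delta,\qquad\langle\mathbf 1_{\mathcal B}\rangle\le E/\delta+o_n(1).$$

It remains to treat states with accurate particles and large $\gamma$. The hypothesis on $\eta$ gives $\|I-\eta\hat M\|\le1$ at every step, so
$$\|\gamma'\|\le\|I-\eta\hat M\|\,\|\gamma\|+N'\eta\|\hat S\|.$$
If $\|\mu-\pi\|_{BL}\le\delta$ and $n$ is large, then $\mathbb E_k\|I-\eta\hat M\|\le1-c$. At every step, $\mathbb E_k\|\hat S\|\le C(\|\mu-\pi\|_{BL}+\sigma)+o_n(1)$. By concavity,
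$$\mathbb E_k\log\frac{1+\|\gamma'\|}{1+\|\gamma\|}\le-c\,\mathbf 1\{\|\mu-\pi\|_{BL}\le\delta\}\frac{\|\gamma\|}{1+\|\gamma\|}+C\,\mathbb E_k\|\hat S\| .$$
Summing and using $\log(1+\|\gamma_K\|)\ge0$ yields
$$\langle\mathbf 1\{\|\mu_k-\pi\|_{BL}\le\delta,\ \|\gamma_k\|>\delta\}\rangle\le C_\delta(E+\sigma)+o_n(1).$$

The three events cover all states, so $1\le C_\delta'(E+\sigma)+o_n(1)$, with $C'_\delta$ independent of $\sigma$. The bound $\|\mu-\pi\|_{BL}\le2\,\mathrm{TV}(\hat\mu,\pi)+\sigma\sqrt d$ completes the proof. ∎

## Appendix D. Collapse

### D.1 Proof of Theorem 4.4

**The bump.** Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,0]$, positive on $(0,\infty)$, and equal to one on $[1,\infty)$. For $\delta_0<1/4$, put
$$\varphi_0(t)=(1-4t^2)\,\chi\big((\tfrac12-|t|)/\delta_0\big),\qquad\varphi(\xi)=\prod_l\varphi_0(\xi_l).$$
Then $\varphi_0'<0$ on $(0,\frac12)$, and $|\varphi_0\varphi_0''|\le C_0$ with $C_0$ independent of $\delta_0$. Fix $\delta_0$ so that
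$$a_0:=6(9/16)^{d-1}2^{-d}-2C_0\delta_0>0 .$$

**One cube.** Consider the zero-noise flow on the unit cube with features $\varphi e_l$, target score zero, and uniform initial law. By uniqueness, the solution is invariant under reflections and permutations of the coordinates. Therefore
$$M^0=\mu(\varphi^2)I,\qquad A^0=-\mu(\varphi\,\partial_1^2\varphi)I,\qquad\theta=0 .$$
By (3.7), the velocity is $W\varphi\nabla\varphi$ with a scalar $W\ge(1-T)\eta$. Every $|\xi_l|$ is thus nonincreasing.

Consequently, $[-\frac14,\frac14]^d$ always has mass at least $2^{-d}$, and $\{|\xi_1|>\frac12-\delta_0\}$ has mass at most $2\delta_0$. The function $-\varphi\,\partial_1^2\varphi$ is at least $6(9/16)^{d-1}$ on the first set, at least $-C_0$ on the second, and nonnegative elsewhere. So $A^0\succeq a_0I$, and the flow satisfies (3.6) for all time.

The origin is the only critical point of $\varphi$ in the open cube, so every interior point converges to it. From some time $t_1$ onward, the cube $(-\varepsilon/2,\varepsilon/2)^d$ has mass at least $1-\varepsilon$.

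**The grid.** For the full model, $M^0$ and $A^0$ are block diagonal. By (B.1), $W$ is also block diagonal, and it is unchanged by positive rescaling of $A^0$. The velocity vanishes on the faces of the cubes, so each $I_j$ keeps its mass and evolves separately.

Use the coordinate $\xi=x/\Delta-j$ and the time $\tau/(\Delta^2\pi(I_j))$. The normalized measure in $I_j$ then follows the one-cube equation with target score $\Delta\nabla\log\pi(\Delta(j+\xi))$. As $\Delta\to0$, this score tends to zero with all derivatives, and the initial law tends to the uniform law. Both limits are uniform over the cubes meeting the ball.

On these cubes, $C^{-1}\le\pi(I_j)/\Delta^d\le C$. At $\tau=t\Delta^{d+2}$, all local times therefore lie in $[t/C,Ct]$. Take $t_0=Ct_1$. By Gronwall's inequality, for small $\Delta$ each cube satisfies (3.6) up to time $\tau$ and ends with a fraction at least $1-2\varepsilon$ of its mass in its central subcube.

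The union $O$ of these open subcubes has $\pi_\tau(O)\ge1-3\varepsilon$ and $\pi(O)\le2\varepsilon$. Corollary 4.2 and the portmanteau theorem give the result. ∎

### D.2 Proof of Theorem 4.5

In this proof a prime denotes a spatial derivative, and constants may depend on $L,\eta,N',T,\tau$. The uniform law satisfies $S=0$. By Theorem 4.1, it suffices to analyse the slow flow from it. By uniqueness, this flow is invariant under integer shifts and reflection. We work for as long as
$$\nu_\tau\big(\mathrm{dist}(z,\mathbb Z)\le\tfrac13\big)\ge\tfrac13,\tag{D.1}$$
and show at the end that this condition persists.

**Diagonalization.** By symmetry, $M,A,\Sigma$ are real symmetric and diagonal in the Fourier basis. For each nonzero frequency $\omega$ of $\mathbb Z/L\mathbb Z$, the corresponding feature $Z_\omega$ is the linear interpolant of $e^{i\omega a}$, $a\in\mathbb Z$. It is $2$-Lipschitz.

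Let $c_\omega=|e^{i\omega}-1|^2\le4$, and let $\{x\}$ denote the fractional part. Then
$$|Z_\omega(x)|^2=1-c_\omega\{x\}(1-\{x\}),\qquad Z_\omega''=-c_\omega\sum_ae^{i\omega a}\delta_a,\qquad\sum_\omega c_\omega=2L .$$
Under (D.1), the eigenvalues of $M$ and $\Sigma$ satisfy
$$\tfrac1{27}-O(\sigma)\le M_\omega=\hat\nu_\tau(|Z_\omega|^2)\le1,\qquad0<\sigma^2\Sigma_\omega\le M_\omega+O(\sigma).$$
Hence $1-(1-\eta)^{N'}\le Q_\omega\le N'\eta$ and $0<R_\omega<1$.

With $k_\sigma$ the Gaussian density,
$$A_\omega=c_\omega\int\sum_{a\in\mathbb Z}k_\sigma(z-a)\,\mathrm{Re}\,\mathcal KZ_\omega(z-a)\,d\nu_\tau(z).$$
We have $\mathrm{Re}\,\mathcal KZ_\omega(t)\ge\max\{-1,\,1-2|t|-2\sigma\}$. By (D.1), for small $\sigma$,
$$0<\tfrac13(\tfrac13-2\sigma)k_\sigma(\tfrac13)-Ck_\sigma(\tfrac12-\sigma)\le A_\omega/c_\omega\le C/\sigma .$$

The $\omega$-block of $B$ has characteristic polynomial
$$\lambda^2-(2-R_\omega-hQ_\omega A_\omega)\lambda+1-R_\omega .$$
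Its roots lie in the open unit disc when $0<hQ_\omega A_\omega<4-2R_\omega$. This holds because $hA_\omega=O(\sigma)$. For each small $\sigma$, the symmetric measures satisfying (D.1) therefore form a compact set of stable measures.

Solving the scalar covariance equations of Appendix B.1 gives
$$0\le Y_\omega=\frac h2\Gamma_\omega=\frac{hQ_\omega\Sigma_\omega}{M_\omega(4-2R_\omega-hQ_\omega A_\omega)}\le(T+o(1))\,Q_\omega .$$

**The coefficients.** An integer shift multiplies the $\omega$-component of $s$ by $e^{i\omega}\ne1$, while it preserves $\nu_\tau$ and $\mathcal G_{\nu_\tau}$. Hence $\theta=0$.

Let $V_\omega=\mathcal K|Z_\omega|^2-|\mathcal KZ_\omega|^2$. Then $V_\omega\le4\sigma^2$, and $|V_\omega'|=2|\mathrm{Re}\,\mathrm{Cov}_z(Z_\omega,Z_\omega')|\le8\sigma$. Formula (3.4) gives $D=\sum_\omega Y_\omega V_\omega=O(\sigma^2)$ and
$$
\begin{aligned}
v&=\sum_\omega\Big[Q_\omega(\mathcal K|Z_\omega|^2)'-\tfrac12(Q_\omega+Y_\omega)(|\mathcal KZ_\omega|^2)'\Big]\\
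&=\kappa(\tau)\,\mathcal K\big(\{\cdot\}-\tfrac12\big)+O(\sigma),
\end{aligned}
$$
where $\kappa=\sum_\omega c_\omega(Q_\omega-Y_\omega)$ satisfies $\kappa_0-o(1)\le\kappa\le C$.

**Motion toward the kinks.** Fix $\delta\in(0,1/8)$ and consider (A.1). At distance at least $\delta$ from the integers, its drift is $\kappa(\{z\}-\frac12)+O(\sigma)$. Its martingale part tends to zero uniformly on bounded time intervals, in probability. By Gronwall's inequality, with probability tending to one,
$$\{z_\tau\}-\tfrac12=\big(\{z_0\}-\tfrac12\big)\exp\Big(\int_0^\tau\kappa\Big)+o(1)$$
until the path comes within $\delta$ of an integer. It then stays within $2\delta$, because the drift points toward that integer at distances between $\delta$ and $2\delta$.

In particular, paths starting within $1/4$ of an integer stay at distance less than $1/3$, with probability tending to one. They carry half the mass, so (D.1) cannot fail. Proposition 3.3 then continues the flow over the whole time interval.

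By time $\tau$, a mass of at least $1-e^{-\kappa_0\tau}-o(1)$ lies within $2\delta$ of the integers. The smoothed measure has the same lower bound on the $3\delta$-neighbourhood, whose $\pi$-mass is $6\delta$. Letting $\sigma\to0$ and then $\delta\to0$ completes the proof. ∎
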